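# The computational value of must-link closures in semi-supervised clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the size $t$ of the must-link closures governs the cost of clustering without labels. Suppose that any two of $k$ clusters can be told apart by a statistical query algorithm of complexity $T$. We show that random closures of size $2s$ suffice to recover the whole partition, up to error $\varepsilon$, in time $(Tk/\varepsilon)^{O(s^2k^{1/s})}$. For every fixed $t$, the resulting exponent $k^{1/\lfloor t/2\rfloor}$ is optimal up to a constant factor. In particular, closures of size $O(\log k)$ yield any least-squares clustering with unknown cluster-specific metrics in quasi-polynomial time, with no margin and no distributional assumption.

**Keywords** Semi-supervised clustering · Must-link closures · Statistical queries · Method of moments · Lower bounds

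## 1 Introduction

A must-link says that two patterns lie in the same cluster, without naming the cluster. By transitivity, must-links join the patterns into groups called must-link closures. Small closures are much cheaper to obtain than labels. We ask how much computation is needed to make them do the work of labels, and how the answer depends on their size.

Wagstaff et al. (2001) added must-links to k-means, and Shental et al. (2003) added them to the EM algorithm. Bar-Hillel et al. (2005) learn a metric from the closures. Xia (2008) gives each cluster its own metric, characterizes the local optima, and searches for a global optimum by concavity cuts. That method needs the metrics as input and has no bound on its running time beyond finiteness. Xia also observes that a closure cannot in general be replaced by a single point. This suggests asking what each further member of a closure is worth.

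The statistical side of the question is understood. Groups of size $2k-1$ identify any mixture of $k$ distributions, and pairs suffice when the supports are disjoint (Vandermeulen and Scott 2019). Rabani et al. (2014) learn such mixtures in time polynomial in the size of the domain, which is exponential in the dimension. Efficient recovery is known for two linearly separable classes, through co-training (Blum and Mitchell 1998; Balcan and Blum 2010). That route reduces the problem to learning with noisy labels, which is hard for statistical query algorithms once there are three classes (Diakonikolas et al. 2025). For more clusters there are practical methods without running time guarantees (Hsu et al. 2019), and guarantees that use adaptive queries and a margin (Ashtiani et al. 2016).

We assume only that any two clusters could be separated if labels were available, by a statistical query algorithm of complexity $T$. Theorem 1 turns any such algorithm into one that finds all $k$ clusters from random closures. Theorem 2 gives a lower bound for the same task. Write the worst-case cost as $T^{E}$, with $T$ large. The two theorems give the following orders of magnitude.

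| Closure size $t$ | 2, 3 | 4, 5 | any fixed $t$ | $t\ge 2\lceil\log k\rceil$ |
|---|---|---|---|---|
| Exponent $E$ | $k$ | $\sqrt k$ | $k^{1/\lfloor t/2\rfloor}$ | between $\log k$ and $\log^2k$ |

For fixed $t$, polynomially many closures suffice. The lower bound is unconditional for statistical query algorithms, and it holds for all algorithms relative to a random oracle. The upper bound covers the optimal partitions of Xia's model even when the metrics are unknown. To our knowledge, no earlier guarantee for recovering such partitions from small closures, without a margin, is subexponential in both $k$ and the dimension.

Several ingredients have known sources. The size of our list of candidates matches the covers of Diakonikolas and Kane (2020) for near-zero sets of polynomials. We give a short, different proof, based on the mistake trees of Littlestone (1988) as used by Ben-David et al. (2009). Rabani et al. (2014) recover the span of the components from pairs, and our dictionary grows by the rule of Engel et al. (2004). The greedy covering step follows Haussler (1988). The lower bound combines sets with distinct sums (Bose and Chowla 1962) with the orthogonality argument of Blum et al. (1994).

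Section 2 sets up the model. Section 3 shows that closures confine each cluster to a short list of candidates. Section 4 gives the algorithm and its complexity, and Sect. 5 constructs the hard examples.

## 2 The mathematical model

This section specifies the data, the goal and our one assumption. Throughout, $k\ge2$, and $\log$ has base 2.

**The sampling model.** An instance consists of distributions $P_1,\dots,P_k$ on a set of patterns and weights $w_j\ge0$ with sum 1. Zero weights are allowed, so $k$ need only be an upper bound on the number of clusters. A labeled pattern $(x,y)$ has $\Pr(y=j)=w_j$ and $x\sim P_y$. We write $E_j$ for expectation under $P_j$.

A *closure of size $t$* is obtained by drawing $y$, drawing $x_1,\dots,x_t$ independently from $P_y$, and discarding $y$. The algorithm sees independent closures and returns a map $g$ from patterns to $\{1,\dots,k\}$. Its *error* is the minimum of $\Pr(g(x)\ne\pi(y))$ over permutations $\pi$. For bounded functions $f_1,\dots,f_p$ with $p\le t$,

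$$E\big[f_1(x_1)\cdots f_p(x_p)\big]=\sum_{j=1}^k w_j\,(E_jf_1)\cdots(E_jf_p). \tag{1}$$

**Pairwise learners.** A *statistical query* of tolerance $\tau$ specifies a function with values in $[0,1]$. It is answered by any number within $\tau$ of the expectation of that function (Kearns 1998).

A family of instances has a *pairwise learner of complexity $T$ and error $\eta$* if one algorithm does the following for every instance and any two clusters $i\ne j$ of positive weight. It makes statistical queries of tolerance $1/T$ to $P_i$ and to $P_j$, and it stops within $T$ steps. With probability at least $2/3$, it returns a 0–1 function $h$ with

$$P_i(h=0)\le\eta,\qquad P_j(h=1)\le\eta. \tag{2}$$

The queries and $h$ are programs that run in $T$ steps. Nothing is required of $h$ on the other clusters.

A distribution-free statistical query learner for the labels gives a pairwise learner. One runs it on $(P_i+P_j)/2$ with each possible pair of label names and tests the results.

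**The least-squares model.** Let the patterns be vectors $\mathbf a\in\mathbb Z^d$ with $b$-bit entries. For centers $\mathbf c_j$ and positive semidefinite matrices $M_j$, assign $\mathbf a$ to the smallest index in

$$\arg\min_j\ (\mathbf a-\mathbf c_j)^TM_j(\mathbf a-\mathbf c_j). \tag{3}$$

Consider the model of Xia (2008) without side constraints and with positive definite metrics. By Lemmas 3 and 5 of that paper, every local or global optimum with nonempty clusters and distinct centroids has the form (3). We allow any distribution on the patterns, and we treat all $\mathbf c_j$ and $M_j$ as unknown.

The next lemma is the known learnability of halfspaces by statistical queries (Blum et al. 1998; Dunagan and Vempala 2008). We include a proof because our learner may not draw even unlabeled samples.

**Lemma 1** *For every $\eta>0$, the partitions* (3) *have a pairwise learner of error $\eta$ and complexity* $\mathrm{poly}(d,b,1/\eta)$.

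*Proof* Let $\psi(\mathbf a)\in\mathbb Z^D$ list the monomials of degree at most 2. With equal probabilities, let $z=\psi(\mathbf a)$ with $\mathbf a\sim P_i$, or $z=-\psi(\mathbf a)$ with $\mathbf a\sim P_j$. Let $K$ be the set of $v$ in the unit ball with $v^Tz>0$ for every possible $z$. By (3), $K$ is nonempty. Since the $z$ are integral, $K$ contains a ball of radius $2^{-\mathrm{poly}(d,b)}$.

Maintain an ellipsoid $\{v+Ap:\|p\|\le1\}\supseteq K$. Queries show either that $\Pr(v^Tz\le0)\le\eta/2$ or that this probability is at least $\eta/4$. In the first case, return the indicator of $v^T\psi(\mathbf a)>0$.

In the second case, condition on $v^Tz\le0$ and put $u=A^Tz/\|A^Tz\|$. Estimate $Eu$ by $\bar u$ and $Euu^T$ by a symmetric $\Sigma$, both to within $\vartheta=(32D^3)^{-2}$ in norm. If $v+Ap\in K$, then $0\le p^Tu\le1$, and so $0\le E(p^Tu)^2\le p^TEu$.

If $\|\bar u\|\ge\sqrt\vartheta$, then $e=\bar u/\|\bar u\|$ satisfies $p^Te\ge-\sqrt\vartheta$. Otherwise let $e$ be a top unit eigenvector of $\Sigma$. Its eigenvalue is at least $1/(2D)$, so $(p^Te)^2/(2D)\le\sqrt\vartheta+3\vartheta$. In both cases $p^Te\ge-1/(2D)$. This is a shallow cut, and the shallow-cut ellipsoid method stops after polynomially many steps (Grötschel et al. 1988). □

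## 3 The cluster profiles

Fix functions $f_1,\dots,f_m$ with values in $[0,1]$. The *profile* of cluster $j$ is

$$\mu_j=(E_jf_1,\dots,E_jf_m)\in[0,1]^m.$$

Closures of size $2s$ do not determine the profiles. We show in this section that they do determine a short list containing an approximation of each one. Fix $\delta,\omega\in(0,1)$, and call cluster $j$ *heavy* if $w_j\ge\omega$. Put

$$r=\big\lceil s(2k)^{1/s}\big\rceil,\qquad \xi=\frac{(\delta/2)^{2s}}{8k^2(s+1)}. \tag{4}$$

### 3.1 The span of the profiles

Let $\phi(z)$ be the vector of all monomials of degree at most $s$ in $z_1,\dots,z_m$.

**Lemma 2** *From $(m+1)^{O(s)}$ statistical queries to closures of size $2s$, of tolerance $\omega\xi^2(m+1)^{-s}/8$, one can compute a subspace $W$ of dimension at most $k$ that is within distance $\xi$ of $\phi(\mu_j)$ for every heavy $j$.*

*Proof* By (1), each entry of $M=\sum_jw_j\phi(\mu_j)\phi(\mu_j)^T$ is the expectation of a function of one closure. We therefore obtain a symmetric estimate within $\omega\xi^2/8$ of $M$ in operator norm. Let $W$ be the span of its top $k$ eigenvectors, or the whole space if that has smaller dimension.

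Since $M$ has rank at most $k$, every unit vector $p\perp W$ satisfies $p^TMp\le\omega\xi^2/4$. Hence $|p^T\phi(\mu_j)|\le\xi/2$ for heavy $j$. The remaining slack allows us to round $W$ to a rational subspace. □

### 3.2 Plausible sets and their depth

A vector $v$ indexed by the monomials defines a linear functional $p\mapsto v(p)$ on polynomials of degree at most $s$. A *pin* is a pair $(l,a)$, where $1\le l\le m$ and $a\in[0,1]$ is a multiple of $\xi$. It stands for the guess that coordinate $l$ of a profile is close to $a$.

A set $S$ of pins is *plausible* if there is a vector $v$, called a witness, with entries in $[0,1]$ and

$$v(1)=1,\qquad \operatorname{dist}_\infty(v,W)\le\xi,\qquad \big|v\big((z_l-a)\,p\big)\big|\le\xi \tag{5}$$

for all $(l,a)\in S$ and all monomials $p$ of degree at most $s-1$. Plausibility is decided by a linear program, and it passes to subsets. If $j$ is heavy and $|\mu_{jl}-a|\le\xi$ for all $(l,a)\in S$, then $\phi(\mu_j)$ is a witness.

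A *splitting tree* for $S$ is a complete binary tree with a pin on each edge, subject to two conditions.

1. The two edges leaving a node carry pins $(l,a)$ and $(l,a')$ with the same $l$ and with $|a-a'|\ge\delta$.
2. For every leaf, $S$ together with the pins on the path to that leaf is plausible.

Let $\operatorname{dep}(S)$ be the largest depth of a splitting tree for $S$. Put $\operatorname{dep}(S)=-1$ if $S$ is not plausible.

**Lemma 3** *Every set $S$ of pins has* $\operatorname{dep}(S)<r$.

*Proof* Suppose that a splitting tree of depth $r$ exists. Since $\binom rs\ge(r/s)^s\ge2k$, we can choose $2k$ leaves whose paths turn right exactly $s$ times. For each chosen leaf $\sigma$, let $v_\sigma$ be a witness and put

$$p_\sigma=\prod(z_l-a).$$

The product runs over the $s$ nodes where the path turns right, and $(l,a)$ is the pin on the *left* edge of the node. The absolute values of the coefficients of $p_\sigma$ sum to at most $2^s$. Consider the $2k\times2k$ matrix $A=(v_{\sigma'}(p_\sigma))$. Its entries are at most $2^s$ in absolute value.

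Let $\sigma'$ lie to the left of $\sigma$. At the node where their paths part, $\sigma'$ takes the left pin $(l,a)$, and $z_l-a$ is a factor of $p_\sigma$. By (5), $|v_{\sigma'}(p_\sigma)|\le2^s\xi$.

For a diagonal entry, write each factor as $(a'-a)+(z_l-a')$, where $(l,a')$ is the pin on the right edge. Replace the factors by the constants $a'-a$, one at a time. By (5), each replacement changes the value of $v_\sigma$ by at most $2^s\xi$. So $v_\sigma(p_\sigma)$ is within $s2^s\xi$ of $\prod(a'-a)$.

Thus $A$ is entrywise within $s2^s\xi$ of a triangular matrix $B$ with $|B_{\sigma'\sigma}|\le2^s$ and $|B_{\sigma\sigma}|\ge\delta^s$. In particular, $|\det B|\ge\delta^{2ks}$.

On the other hand, replace every $v_{\sigma'}$ by a vector of $W$ within $\xi$ of it in the maximum norm. This changes each entry of $A$ by at most $2^s\xi$ and leaves a matrix of rank at most $k$. Hence the $k$ smallest singular values of $B$ are at most $2k(s+1)2^s\xi$. The others are at most $2k\,2^s$. By (4),

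$$|\det B|\le\big(4^{s+1}k^2(s+1)\,\xi\big)^k=\big(\delta^{2s}/2\big)^k,$$

a contradiction. □

### 3.3 A list of candidates

**Proposition 1** *Given $W$, one can compute a list $\mathcal L\subseteq[0,1]^m$ such that for every heavy $j$ some $u\in\mathcal L$ has $\|u-\mu_j\|_\infty\le2\delta$. The length of the list and the running time are $(m/\xi)^{O(r)}$.*

*Proof* For every set $S$ of at most $r$ pins, define $u(S)$ by letting $u_l(S)$ be a value $a$ that maximizes $\operatorname{dep}(S\cup\{(l,a)\})$. Let $\mathcal L$ consist of these vectors. There are $O(m/\xi)$ pins. By Lemma 3, the depths can be computed by recursion over sets of at most $2r+1$ pins. This gives the stated bounds.

Let $S$ be plausible and let $(l,a')$ be a pin with $|a'-u_l(S)|\ge\delta$. Then

$$\operatorname{dep}(S\cup\{(l,a')\})<\operatorname{dep}(S). \tag{6}$$

Otherwise the extensions of $S$ by $(l,a')$ and by $(l,u_l(S))$ would both have depth at least $\operatorname{dep}(S)$. Joining their trees would give a deeper tree for $S$.

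Now fix a heavy $j$ and start from $S=\emptyset$. While some $l$ has $|\mu_{jl}-u_l(S)|>2\delta$, add a pin $(l,a')$ with $|a'-\mu_{jl}|\le\xi$. The set stays plausible, and by (6) its depth falls at every step. So the process ends after fewer than $r$ steps, and then $\|u(S)-\mu_j\|_\infty\le2\delta$. □

*Remark 1* Most candidates may be spurious, and guessing a candidate for every cluster would cost $|\mathcal L|^k$. The algorithm below guesses only two at a time.

## 4 The algorithm

We run the pairwise learner on every pair of candidates, intersect the resulting hypotheses into regions, and select at most $k$ regions. Given $\varepsilon\in(0,1)$, put

$$\alpha=\frac{\varepsilon}{300k^2},\quad \omega=\frac{\alpha}{4k},\quad L=\Big\lceil k\ln\frac4\alpha\Big\rceil,\quad \eta=\frac{\alpha}{20L},\quad \rho=\min\Big(\eta,\frac1T\Big),\quad \lambda=\frac{\omega\rho^2}{16}. \tag{7}$$

We assume a pairwise learner of complexity $T$ and error $\eta$. Until Sect. 4.4 we also assume that all estimated expectations have the stated accuracy.

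### 4.1 Answering queries without labels

The learner chooses its queries adaptively, so the functions $f_1,\dots,f_m$ of Sect. 3 are not known in advance. We keep them in a growing *dictionary*. For a further function $f$ with values in $[0,1]$, let

$$D_f(\beta)=\sum_jw_j\big(E_jf-\beta^T\mu_j\big)^2,\qquad\beta\in\mathbb R^m.$$

By (1), $D_f$ is a quadratic form in $(1,-\beta)$ whose coefficients are expectations over pairs. Estimate them to within $\lambda/(2m+2)$ and project the matrix onto the positive semidefinite cone. The result is a convex quadratic that is within $\lambda$ of $D_f$ on the unit ball. Minimize it there to within $\lambda$, and compare the value found with $3\lambda$. There are two outcomes.

- We find $\beta_f$ with $\|\beta_f\|\le1$ and $D_f(\beta_f)\le4\lambda$. Then we call $f$ *represented*.
- We learn that $D_f>\lambda$ on the unit ball. Then we call $f$ *new*.

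**Lemma 4** *A dictionary that starts with $f_1\equiv1$ and grows only by new functions has at most $m_0=O(k\log(k/\lambda))$ members.*

*Proof* Let $C_m=\sum_jw_j\mu_j\mu_j^T$ for the first $m$ functions. If $f=f_{m+1}$ is new, the Schur complement formula gives

$$\frac{\det(\lambda I+C_{m+1})}{\det(\lambda I+C_m)}=\lambda+\min_\beta\big(D_f(\beta)+\lambda\|\beta\|^2\big)\ge2\lambda.$$

Hence $\det(I+C_m/\lambda)\ge2^m$. The matrix $C_m$ has rank at most $k$ and trace at most $m$, so $2^m\le(1+m/\lambda)^k$. □

We use Proposition 1 with $\delta=\rho/(4\sqrt{m_0})$. For each heavy $j$, fix a candidate $u^{(j)}$ within $2\delta$ of $\mu_j$ in the maximum norm. Every represented $f$ then satisfies

$$\big|\beta_f^Tu^{(j)}-E_jf\big|\le2\delta\sqrt{m_0}+\sqrt{4\lambda/\omega}=\rho. \tag{8}$$

**Routine for generating hypotheses** Start with the dictionary $f_1\equiv1$, and repeat the following phase.

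1. Compute the list $\mathcal L$ for the current dictionary.
2. For every $(u,u')\in\mathcal L^2$, start $\lceil\log(20k^2m_0)\rceil$ independent copies of the learner. Advance all copies in parallel, one query at a time.
3. Test every query and every returned hypothesis. If one of them is new, append it to the dictionary and begin the next phase. Otherwise answer a query $f$ by $\beta_f^Tu$ if it is put to the first distribution, and by $\beta_f^Tu'$ if it is put to the second.
4. When all copies have stopped, return $\mathcal L$ and the set $\mathcal H$ of hypotheses.

Spurious candidates may give inconsistent answers. We therefore cut off every copy and every program after $T$ steps, and force all values into their allowed ranges.

**Lemma 5** *The routine ends within $m_0$ phases. Except with probability $1/20$, for all heavy $i\ne j$ the set $\mathcal H$ contains a hypothesis $h_{ij}$ satisfying* (2).

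*Proof* The first claim is Lemma 4. By (8), the copies started for $(u^{(i)},u^{(j)})$ receive answers of tolerance $1/T$ for $P_i$ and $P_j$ as long as the phase lasts. Their coins are independent. So the probability that they all finish and all violate (2) is at most $1/(20k^2m_0)$. Sum over phases and pairs. □

### 4.2 From hypotheses to regions

For $u\in\mathcal L$, let $\mathcal H_u$ consist of the constant 1 and all $h\in\mathcal H$ with $\beta_h^Tu\ge1-2\eta$. We build a region $R_u$, starting from the set $R$ of all patterns. In each of $L$ steps, we estimate $\Pr(x\in R,\,h(x)=1)$ to within $\eta$ for every $h\in\mathcal H_u$. We then replace $R$ by $R\cap\{h=1\}$ for the $h$ with the smallest estimate.

**Lemma 6** *If $i$ is heavy, the events $\{x\in R_{u^{(i)}}\}$ and $\{y=i\}$ differ with probability at most $\alpha$.*

*Proof* Let $u=u^{(i)}$. By (8), every $h\in\mathcal H_u$ has $P_i(h=0)\le3\eta$, and $h_{ij}\in\mathcal H_u$ for every heavy $j\ne i$. So the $L$ steps remove at most $3L\eta$ of the mass of cluster $i$.

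Let $e=\Pr(x\in R,\,y\ne i)$ before some step. The light clusters weigh at most $k\omega$ in total. If $e>k\omega$, some heavy $j\ne i$ contributes at least $(e-k\omega)/k$ to $e$, and $h_{ij}$ removes all but $\eta$ of this contribution. The chosen hypothesis removes at most $2\eta$ less mass than $h_{ij}$, and at most $3\eta$ of what it removes belongs to cluster $i$. Hence $e$ falls by at least $(e-k\omega)/k-6\eta$. This holds trivially if $e\le k\omega$.

After $L$ steps, therefore, $e\le(1-1/k)^L+k\omega+6k\eta$. Since $L\ge k$, the two kinds of error total at most $\alpha/2+9L\eta\le\alpha$. □

### 4.3 Selecting the clusters

The *leak* of a region $R$ is $\Pr(x_1\in R,\,x_2\notin R)$, where $x_1,x_2$ belong to one closure.

**Routine for selecting regions** Estimate the masses, leaks and pairwise overlaps of the regions $R_u$ to within $\alpha$.

1. Keep the regions with estimated leak at most $2\alpha$ and estimated mass at least $100k\alpha$.
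2. Scan them in increasing order of estimated mass. Select a region if its estimated overlap with each region already selected is at most $13\alpha$.
3. Let $g(x)$ be the index of the first selected region that contains $x$, or 1 if there is none.

**Lemma 7** *At most $k$ regions are selected, and $g$ has error at most $\varepsilon$.*

*Proof* For a kept region $R$, let $J(R)=\{j:P_j(R)>1/2\}$. Write $w(J)=\sum_{j\in J}w_j$. The leak of $R$ is $\sum_jw_jP_j(R)(1-P_j(R))\le3\alpha$. Therefore

$$\Pr\big(\mathbf 1[x\in R]\ne\mathbf 1[y\in J(R)]\big)\le6\alpha. \tag{9}$$

It follows that $w(J(R))\ge93k\alpha$, so $J(R)$ contains a cluster of weight at least $93\alpha$. It also follows that two selected regions satisfy

$$w\big(J(R)\cap J(R')\big)\le26\alpha. \tag{10}$$

Hence at most $k$ regions are selected.

Call $i$ *large* if $w_i\ge200k\alpha$. A large cluster is heavy, and by Lemma 6 the region $R_i=R_{u^{(i)}}$ is kept. We claim that some selected $R$ satisfies

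$$i\in J(R),\qquad w(J(R))\le w_i+9\alpha. \tag{11}$$

If $R_i$ is selected, take $R=R_i$. Otherwise an earlier selected region $R$ has estimated overlap above $13\alpha$ with $R_i$. If $i\notin J(R)$, Lemma 6 and (9) would bound this estimate by $8\alpha$. So $i\in J(R)$. Since $R$ was scanned first, its mass is at most $w_i+3\alpha$, and (9) gives (11).

By (10) and (11), each large cluster belongs to $J(R)$ for exactly one selected $R$, and different large clusters get different regions. So $g$ is correct unless $y$ is not large or the event in (9) occurs for a selected region. The error is at most $200k^2\alpha+6k\alpha\le\varepsilon$. □

### 4.4 Complexity

**Theorem 1** *Let a family of instances have a pairwise learner of complexity $T$ and error $\eta$, with $\eta$ as in* (7). *Let $N=Tk/\varepsilon$ and $1\le s\le\lceil\log k\rceil$. From $N^{O(s)}$ closures of size at least $2s$, and in time*

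$$N^{O(s^2k^{1/s})},$$

*the algorithm returns a clustering of error at most $\varepsilon$ with probability at least $0.9$. It uses the closures only through statistical queries of tolerance $N^{-O(s)}$. The clustering can be evaluated in time $N^{O(1)}$.*

*Proof* Correctness follows from Lemmas 5–7. The numbers $m_0$ and $L$ and the inverses of $\alpha,\omega,\eta,\rho,\lambda,\delta$ are $N^{O(1)}$. By (4), $1/\xi=N^{O(s)}$ and $r=O(sk^{1/s})$. So Proposition 1 takes time $N^{O(s^2k^{1/s})}$, and all other work is polynomial in $|\mathcal L|$ and $N^s$.

The estimates fall into $O(m_0T+L)$ rounds. The functions of each round are fixed before its closures are drawn. Each round has $N^{O(s^2k^{1/s})}$ functions, and the logarithm of this number is $N^{O(1)}$. Use one fresh batch of $N^{O(s)}$ closures per round. By Hoeffding's inequality, all estimates are accurate except with probability $1/20$.

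Finally, $g$ is described by at most $kL$ hypotheses. □

Lemma 1 now gives the following.

**Corollary 1** *Let $N=dbk/\varepsilon$. Under any distribution, every partition* (3) *with unknown centers and metrics can be recovered with error $\varepsilon$*

1. *in time $N^{O(k^{1/s})}$ from polynomially many closures of size $2s$, for every fixed $s$;*
2. *in time $N^{O(\log^2k)}$ from closures of size $2\lceil\log k\rceil$.*

*Remark 2* Such closures arise from a sublinear number of ordinary must-links. In a data set of $n$ patterns, let each link join a uniform pattern to a uniform member of its cluster. Let $t=2s$, and let $K$ be the number of closures needed. Draw a Poisson number of links with mean $\Lambda n$, where $\Lambda=t(300K/n)^{1/(t-1)}$. For large $n$ we have $\Lambda\le1$, and each pattern independently starts at least $t-1$ links with probability at least $100K/n$. So with probability at least $0.98$ there are $K$ such stars. A random choice of $K$ of them, cut down to $t$ members each, is within total variation $K^2/n$ of $K$ independent closures. Thus $N^{O(1)}n^{1-1/(2s-1)}$ random must-links suffice.

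## 5 Hard examples

We now show that the exponent of Theorem 1 cannot be improved for fixed $t$. Each pattern will carry its own label in encrypted form, together with a hint about the key. The hints of a single cluster reveal the key. The hints of a closure from an unknown cluster do not.

### 5.1 The construction

Characters $\chi_1,\dots,\chi_r$ of a finite abelian group $G$ are *$t'$-independent* if $\prod_l\chi_l^{a_l}$ is nontrivial for every nonzero $a\in\mathbb Z^r$ with $\|a\|_1\le t'$. In this section $r$ denotes the number of characters.

**Lemma 8** *Let $k$ exceed an absolute constant, let $t\ge2$, and let $s=\min(\lfloor t/2\rfloor,\lceil\log k\rceil)$. There is a group $G$ with $16\le|G|\le k$ that has $r=\Omega(k^{1/s}+\log k)$ characters which are either* (a) *$t$-independent or* (b) *$r$-independent.*

*Proof* Suppose first that $k^{1/s}\ge16\log k$. Then $s=\lfloor t/2\rfloor$. Since $(t+1)^{1/s}\le4$, Bertrand's postulate gives a prime $p\ge k^{1/s}/8>s$ with $(t+1)p^s\le k$. Identify $G=\mathbb Z_{t+1}\times\mathbb F_p^s$ with its dual, and take the $r=p$ characters $(1,l,l^2,\dots,l^s)$ for $l\in\mathbb F_p$.

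Consider a relation $a$ with $\|a\|_1\le t$. Its first coordinate forces $\sum_la_l=0$. So the positive and negative parts of $a$ are multisets of the same size, at most $s$, with the same first $s$ power sums. As $p>s$, Newton's identities show that they coincide, and $a=0$. This is case (a).

Otherwise let $r=\lfloor(\log k)/4\rfloor$ and $G=\mathbb F_p$, for a prime $p\in(k/2,k]$. At most $2^r\binom{2r}{r}\le8^r<p$ vectors have $\|a\|_1\le r$. For $r$ random characters, each nonzero one is a relation with probability $1/p$. So some choice has no relation, which is case (b). □

Let $q\ge(4k)^{t+2}$ be a power of two. Put $\kappa=1$ in case (a) and $\kappa=1/q$ in case (b). There is one instance for each *key* $\theta\in\{0,\dots,q-1\}^r$. Write $\bar\theta$ for the vector of its binary digits. The clusters are indexed by $j\in G$ and have equal weights. Give them distinct names $\bar j\in\mathbb F_2^\ell$, where $\ell=\lceil\log k\rceil$, and put

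$$\zeta_{jl}=\exp(2\pi\mathrm i\,\theta_l/q)\,\chi_l(j).$$

A pattern of cluster $j$ consists of two independent parts.

- The *hint* is $(l,z)$. Here $l$ is uniform in $\{1,\dots,r\}$, and $z\in\{\pm1,\pm\mathrm i\}$ has probability $(1+\kappa\operatorname{Re}(\zeta_{jl}/z))/4$.
- The *code* is $(A,e)$. Here $A$ is a uniform $\ell\times r\log q$ matrix over $\mathbb F_2$, and $e=\bar j+A\bar\theta$.

The clusters have disjoint supports, since $\bar j=e+A\bar\theta$.

**Lemma 9** *This family has a pairwise learner of error $0$ and complexity $q^{O(1)}$.*

*Proof* Under $P_i$ we have $E[z\mid l]=\kappa\zeta_{il}/2$. So queries of tolerance $\kappa/(20rq)$ determine every $\zeta_{il}$ to within $1/q$. For each $j\in G$, round the estimates of $\zeta_{il}/\chi_l(j)$ to $q$th roots of unity. This gives a trial key $\theta'$, which equals $\theta$ when $j=i$.

Let $h$ be the indicator of $e+A\bar\theta'=\bar j$. Its mean under $P_i$ is 1 if $(j,\theta')=(i,\theta)$, and at most $1/2$ otherwise. One more query for each $j$ therefore finds the indicator of cluster $i$. □

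### 5.2 The distribution of a closure

All densities and inner products below are taken with respect to the uniform distribution on $t$-tuples of patterns.

**Lemma 10** *The density of a closure is $H_\theta+\Delta_\theta$, where*

1. *$H_\theta$ is the density of the hints, with $H_\theta=H_0$ in case* (a) *and $|H_\theta-H_0|\le q^{-r}/2$ in case* (b);
2. *the functions $\Delta_\theta$ are mutually orthogonal, and $\|\Delta_\theta\|^2\le(4k)^t$.*

*Proof* The density is the average over $j\in G$ of

$$\prod_{u=1}^t\Big[\big(1+\kappa\operatorname{Re}(\zeta_{jl_u}/z_u)\big)\sum_{\gamma_u\in\mathbb F_2^\ell}(-1)^{\gamma_u^T(e_u+\bar j+A_u\bar\theta)}\Big].$$

Let $H_\theta$ be the part with all $\gamma_u=0$, and let $\Delta_\theta$ be the rest.

Expand the product defining $H_\theta$ over subsets of its $t$ factors. Let $t'=t$ in case (a) and $t'=r$ in case (b). A subset of size at most $t'$ contributes a combination of products $\prod_l\zeta_{jl}^{a_l}$ with $\|a\|_1\le t'$. The average of such a product over $j$ is 1 if $a=0$ and 0 otherwise, so it does not depend on $\theta$. Larger subsets occur only in case (b). Together they contribute at most $2^tq^{-r-1}\le q^{-r}/4$ in absolute value. This proves the first claim.

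As a function of the codes, $\Delta_\theta$ is a combination of the Walsh characters $(-1)^{\sum_u\gamma_u^T(e_u+A_u\bar\theta)}$ with some $\gamma_u\ne0$. Such a character determines $\gamma_u$ and $\gamma_u\bar\theta^T$, and hence $\theta$. So different keys give orthogonal functions. Finally, $\Delta_\theta$ is an orthogonal projection of a probability density bounded by $(2\cdot2^\ell)^t\le(4k)^t$. □

### 5.3 The lower bound

**Theorem 2** *Let $k,t,s$ be as in Lemma 8, and let $q\ge(4k)^{t+2}$ be a power of two. The family above has a pairwise learner of error $0$ and complexity $q^{O(1)}$. Suppose that an algorithm makes $Q\ge1$ statistical queries of tolerance $\tau\le1$ to closures of size $t$, and that on each instance it attains error at most $1/20$ with probability at least $2/3$. Then*

$$Q/\tau^2\ge q^{\Omega(k^{1/s}+\log k)}.$$

*Proof* At the cost of a factor 400, we may assume $\tau\le1/20$. We may also assume $\tau\ge q^{-r}$, since otherwise the bound holds.

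Fix the coins of the algorithm, and answer every query $F$ by $\langle F,H_0\rangle$. This fixes $Q$ queries and an output $g$. Add $k+1$ further queries: the indicators of $g(x_1)=c$ for $c=1,\dots,k$, and the indicator of $g(x_1)=g(x_2)$.

By Lemma 10, the answer to $F$ is valid for $\theta$ unless $|\langle F,\Delta_\theta\rangle|>\tau/2$. By Bessel's inequality, this happens for at most $4(4k)^t/\tau^2$ keys.

Let $\theta$ be a key for which all $Q+k+1$ answers are valid. We show that $g$ has error above $1/20$ for $\theta$. Suppose not. Then every value of $g$ has probability at most $1/16+1/20$, and $\Pr(g(x_1)=g(x_2))\ge0.9$. Under $H_0$, a single pattern is uniform, and two patterns have joint density at most 4. So the answer to the last query is at most

$$4\,(1/16+1/20+\tau)\le0.65<0.9-\tau,$$

which contradicts its validity.

For each key, let the oracle return $\langle F,H_0\rangle$ whenever this answer is valid. Averaging over keys and coins gives

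$$\frac23\le\frac{4(Q+k+1)(4k)^t}{\tau^2q^r}.$$

Hence $Q/\tau^2\ge q^{r-1}$, and Lemma 8 completes the proof. □

An algorithm that inspects individual closures could break the parity code by Gaussian elimination. A random code removes this possibility.

**Proposition 2** *Replace the code by $(a,\ \bar j+\mathcal O(\theta,a))$, where $a$ is uniform in a set of size $q^r$ and $\mathcal O$ is a random oracle with values in $\mathbb F_2^\ell$. With overwhelming probability over $\mathcal O$, Lemma 9 still holds. Let an arbitrary algorithm draw closures, call $\mathcal O$, run for $K$ steps, and return a program that runs in $K$ steps. If it attains error at most $1/20$ with probability at least $2/3$ for random $\theta$ and $\mathcal O$, then $K\ge q^{\Omega(k^{1/s}+\log k)}$.*

*Proof* By Hoeffding's inequality, with overwhelming probability every wrong trial hypothesis in Lemma 9 has mean at most $3/4$. So that proof applies.

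Compare the real experiment with an ideal one, in which the hints have density $H_0$ and the codes are uniform and independent of $\mathcal O$. In both, after the algorithm stops, use a constant number of fresh closures to estimate

$$\Pr\big(g(x_1)=g(x_2)\big)-4\Pr\big(g(x_1)=g(x_1')\big),$$

where $x_1'$ comes from an independent closure. In the ideal experiment this quantity is at most 0. In a successful real experiment it is at least $0.9-4(1/16+1/20)=0.45$. So the two experiments are at constant total variation distance.

By Lemma 10, the hints of each closure can be coupled except with probability $q^{-r}$. The codes and the oracle answers can be coupled until a value of $a$ repeats or $\mathcal O$ is called with first argument $\theta$. The ideal experiment does not depend on $\theta$, so each call has that first argument with probability $q^{-r}$. The distance is therefore $O(t^2K^2q^{-r})$, and the bound follows. □

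**Conclusion** For every fixed $t$, the worst-case price of replacing labels by must-link closures of size $t$ is an exponent of order $k^{1/\lfloor t/2\rfloor}$. The algorithm uses the pairwise learner as a black box, and by Proposition 2 no black-box method achieves an exponent of smaller order. Two questions are left open. For large closures, our bounds on the exponent are $\log k$ and $\log^2k$. Also, the hard examples are not of the form (3), so least-squares partitions may admit faster special-purpose algorithms.

## References

Ashtiani H, Kushagra S, Ben-David S (2016) Clustering with same-cluster queries. In: NIPS

Balcan M-F, Blum A (2010) A discriminative model for semi-supervised learning. J ACM 57(3)

Bar-Hillel A, Hertz T, Shental N, Weinshall D (2005) Learning a Mahalanobis metric from equivalence constraints. J Mach Learn Res 6:937–965

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. In: COLT

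Blum A, Frieze A, Kannan R, Vempala S (1998) A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica 22:35–52

Blum A, Furst M, Jackson J, Kearns M, Mansour Y, Rudich S (1994) Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC

Blum A, Mitchell T (1998) Combining labeled and unlabeled data with co-training. In: COLT

Bose RC, Chowla S (1962) Theorems in the additive theory of numbers. Comment Math Helv 37:141–147

Diakonikolas I, Kane DM (2020) Small covers for near-zero sets of polynomials and learning latent variable models. In: FOCS

Diakonikolas I, Ma M, Ren L, Tzamos C (2025) Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413

Dunagan J, Vempala S (2008) A simple polynomial-time rescaling algorithm for solving linear programs. Math Program 114:101–114

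Engel Y, Mannor S, Meir R (2004) The kernel recursive least-squares algorithm. IEEE Trans Signal Process 52:2275–2285

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Haussler D (1988) Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artif Intell 36:177–221

Hsu Y-C, Lv Z, Schlosser J, Odom P, Kira Z (2019) Multi-class classification without multi-class labels. arXiv:1901.00544

Kearns M (1998) Efficient noise-tolerant learning from statistical queries. J ACM 45:983–1006

Littlestone N (1988) Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach Learn 2:285–318

Rabani Y, Schulman LJ, Swamy C (2014) Learning mixtures of arbitrary distributions over large discrete domains. In: ITCS

Shental N, Bar-Hillel A, Hertz T, Weinshall D (2003) Computing Gaussian mixture models with EM using equivalence constraints. In: NIPS

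Vandermeulen RA, Scott CD (2019) An operator theoretic approach to nonparametric mixture models. Ann Stat 47:2704–2733

Wagstaff K, Cardie C, Rogers S, Schroedl S (2001) Constrained k-means clustering with background knowledge. In: ICML

Xia Y (2008) A global optimization method for semi-supervised clustering. Data Min Knowl Disc. doi:10.1007/s10618-008-0104-3
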